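# A SHORT PROOF OF THE RELAXED FNE SPHERE BOUND FOR LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the relaxed firmly non-expansive (RFNE) sphere of Herzet and Malti, which locates the dual solution of the LASSO from any feasible primal-dual pair. We prove their theorem by expanding one inner product and discarding two terms of known sign. The only input is the first-order optimality condition of the LASSO, which we also prove. No property of projection operators, duality-gap bound or conjugate function is used. The computation is exact. It gives the smaller radius known from the RYU ball of Tran *et al.*, together with the cases of equality, and it avoids a factor $\sqrt2$ lost in the original argument.

**Index Terms—** LASSO, safe screening, sphere tests, complementary slackness.

## 1. INTRODUCTION

Let $\mathbf y\in\mathbb R^m$, $\mathbf A=[\mathbf a_1,\dots,\mathbf a_n]\in\mathbb R^{m\times n}$ and $\lambda>0$. The nonnegative LASSO asks for

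$$\mathbf x^\star_\lambda\in\arg\min_{\mathbf x\ge\mathbf 0}P_\lambda(\mathbf y,\mathbf x),\qquad P_\lambda(\mathbf y,\mathbf x)=\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_1. \tag{1}$$

Safe screening, initiated by El Ghaoui *et al.* [1], certifies that some entries of $\mathbf x^\star_\lambda$ vanish before (1) is solved. The sequential tests of [2, 3] need an exact solution for another value of $\lambda$, whereas the GAP test of [4] needs only feasible points. Herzet and Malti [5] combined the two approaches. Their main result [5, Th. 2] states that the resulting RFNE sphere contains the dual solution.

The purpose of this note is to prove that result by a single identity. The contribution is the proof: the bound is due to [5], and its sharper form is a special case of [6, Th. 4.1]. The columns of $\mathbf A$ need not be normalized, and $\lambda>0$ is arbitrary.

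## 2. SOME OPTIMALITY CONDITIONS

This section fixes the notation and states the one fact on which the proof rests.

Problem (1) has a solution because its cost is continuous and at least $\lambda\|\mathbf x\|_1$. Define the *slack vector* and the dual feasible set by

$$\mathbf s(\boldsymbol\theta)=\mathbf 1-\mathbf A^{\mathrm T}\boldsymbol\theta,\qquad \mathcal D=\{\boldsymbol\theta\in\mathbb R^m:\mathbf s(\boldsymbol\theta)\ge\mathbf 0\}.$$

The dual solution $\boldsymbol\theta^\star_\lambda$ maximizes $D_\lambda(\mathbf y,\boldsymbol\theta)=\frac12\|\mathbf y\|_2^2-\frac12\|\mathbf y-\lambda\boldsymbol\theta\|_2^2$ over $\mathcal D$. In other words, it is the point of $\mathcal D$ nearest to $\mathbf y/\lambda$. A pair $(\mathbf x,\boldsymbol\theta)$ is *feasible* if $\mathbf x\ge\mathbf 0$ and $\boldsymbol\theta\in\mathcal D$.

Every solution of (1) satisfies the standard conditions

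$$\mathbf y=\lambda\boldsymbol\theta^\star_\lambda+\mathbf A\mathbf x^\star_\lambda,\qquad \mathbf s(\boldsymbol\theta^\star_\lambda)\ge\mathbf 0,\qquad \mathbf s(\boldsymbol\theta^\star_\lambda)^{\mathrm T}\mathbf x^\star_\lambda=0. \tag{2}$$

For completeness, section 7 derives (2) without any duality theorem.

## 3. THE RFNE SPHERE TEST

By (2), $\mathbf x^\star_\lambda(i)=0$ whenever $\mathbf a_i^{\mathrm T}\boldsymbol\theta^\star_\lambda<1$. Any bound $\|\boldsymbol\theta^\star_\lambda-\mathbf q\|_2\le r$ therefore yields the test

$$\mathbf a_i^{\mathrm T}\mathbf q+r\|\mathbf a_i\|_2<1\ \Rightarrow\ \mathbf x^\star_\lambda(i)=0.$$

Given a feasible pair $(\mathbf x,\boldsymbol\theta)$ and $\lambda'>0$, Herzet and Malti set

$$\mathbf y'=\lambda'\boldsymbol\theta+\mathbf A\mathbf x \tag{3}$$

and

$$\mathbf q_{\rm fne}=\boldsymbol\theta+\frac12\Big(\frac{\mathbf y}{\lambda}-\frac{\mathbf y'}{\lambda'}\Big),\qquad r_{\rm fne}=\frac12\Big\|\frac{\mathbf y}{\lambda}-\frac{\mathbf y'}{\lambda'}\Big\|_2,\qquad r_{\rm slack}=\sqrt{\frac{\mathbf s(\boldsymbol\theta)^{\mathrm T}\mathbf x}{\lambda'}}. \tag{4}$$

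Their theorem is the inequality

$$\|\boldsymbol\theta^\star_\lambda-\mathbf q_{\rm fne}\|_2\le r_{\rm fne}+r_{\rm slack}. \tag{5}$$

## 4. PROOFS BASED ON OTHER SAFE REGIONS

We know of three routes to (5) from the literature. Each first establishes a different result on safe regions. They are reviewed for comparison only, and our proof uses none of them.

*The original proof.* The argument of [5] introduces the projection of $\mathbf y'/\lambda'$ onto $\mathcal D$. This auxiliary point is compared with $\boldsymbol\theta^\star_\lambda$ by firm non-expansiveness [5, Th. 1]. It is compared with $\boldsymbol\theta$ by applying, to the data $(\mathbf y',\lambda')$, the GAP inequality of [4]:

$$\|\boldsymbol\theta^\star_\lambda-\boldsymbol\theta\|_2^2\le 2\lambda^{-2}\big(P_\lambda(\mathbf y,\mathbf x)-D_\lambda(\mathbf y,\boldsymbol\theta)\big). \tag{6}$$

A triangle inequality joins the two estimates. However, expanding the squares gives

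$$P_\lambda(\mathbf y,\mathbf x)-D_\lambda(\mathbf y,\boldsymbol\theta)=\tfrac12\|\mathbf y-\lambda\boldsymbol\theta-\mathbf A\mathbf x\|_2^2+\lambda\,\mathbf s(\boldsymbol\theta)^{\mathrm T}\mathbf x, \tag{7}$$

so the right-hand side of (6) for $(\mathbf y',\lambda')$ equals $2r_{\rm slack}^2$. As printed, the argument thus gives the radius $r_{\rm fne}+\sqrt2\,r_{\rm slack}$. The statement (5) is nonetheless correct.

*The RYU ball.* Tran *et al.* [6, Th. 4.1] construct a safe ball for general composite convex problems, using Fenchel duality and two applications of a refined Fenchel–Young inequality. Evaluating their ball at the pair $(\frac{\lambda}{\lambda'}\mathbf x,\lambda\boldsymbol\theta)$, inserting (7) and dividing by $\lambda$ gives the center $\mathbf q_{\rm fne}$ and the radius $(r_{\rm fne}^2+r_{\rm slack}^2)^{1/2}$. This implies (5).

*The dynamic Sasvi or Hölder dome.* Extending [2], the papers [7, Th. 8] and [8, Th. 1] place the dual solution in the intersection of a ball and a half-space. In the present setting these read

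$$(\boldsymbol\theta^\star_\lambda-\boldsymbol\theta)^{\mathrm T}(\boldsymbol\theta^\star_\lambda-\mathbf y/\lambda)\le0,\qquad (\mathbf A\mathbf x)^{\mathrm T}\boldsymbol\theta^\star_\lambda\le\|\mathbf x\|_1. \tag{8}$$

The first is the variational inequality of the dual problem, and the second is a Hölder-type bound. Adding them with weights $1$ and $1/\lambda'$ and completing the square leads to the same ball as above. For the best weight, this is the dynamic EDPP sphere [7, Th. 9]; see [6, Prop. 4.6]. This is the shortest route that we can extract from earlier work, and the closest to ours.

## 5. AN IDENTITY FOR THE RFNE SPHERE

Definition (3) has the same form as the first condition in (2). Subtracting one from the other, after scaling, computes the distance in (5) exactly.

**Theorem 1.** *Let $\lambda,\lambda'>0$, let $(\mathbf x,\boldsymbol\theta)$ be feasible, and let $\mathbf x^\star_\lambda$ be any solution of (1). With the notation (3)–(4),*

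$$\|\boldsymbol\theta^\star_\lambda-\mathbf q_{\rm fne}\|_2^2=r_{\rm fne}^2+r_{\rm slack}^2-\frac{\mathbf s(\boldsymbol\theta)^{\mathrm T}\mathbf x^\star_\lambda}{\lambda}-\frac{\mathbf s(\boldsymbol\theta^\star_\lambda)^{\mathrm T}\mathbf x}{\lambda'}. \tag{9}$$

*Consequently,*

$$\|\boldsymbol\theta^\star_\lambda-\mathbf q_{\rm fne}\|_2\le\sqrt{r_{\rm fne}^2+r_{\rm slack}^2}\le r_{\rm fne}+r_{\rm slack}. \tag{10}$$

The proof is given in section 7. It uses only (2), which is needed in any case to turn a sphere into a screening test. The table lists what each route adds to (2) in order to obtain the RFNE test.

| Route | Intermediate results | Final step |
|---|---|---|
| Original [5] | FNE sphere and GAP inequality for an auxiliary problem | gap computation and triangle inequality (loses $\sqrt2$) |
| RYU [6] | strong duality, refined Fenchel–Young inequality, RYU ball | rescaling and gap computation |
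| Dome [7, 8] | variational inequality, cutting half-space | weighted sum and one expansion |
| Theorem 1 | none | one expansion |

The gain is smallest against the dome route, which is already short. The two inner products discarded from (9) are exactly the slacks in (8). Here their signs can be read off entry by entry, so neither inequality in (8) has to be found, proved or weighted.

Both ingredients of the original proof now become consequences:

- *The FNE sphere.* If $\mathbf x(i)>0$ only when $\mathbf a_i^{\mathrm T}\boldsymbol\theta=1$, then $r_{\rm slack}=0$ and (10) is [5, Th. 1].
- *The GAP inequality.* Take $\lambda'=\lambda$ and write $R=(r_{\rm fne}^2+r_{\rm slack}^2)^{1/2}$. Then $\|\boldsymbol\theta^\star_\lambda-\boldsymbol\theta\|_2^2\le(r_{\rm fne}+R)^2\le4r_{\rm fne}^2+2r_{\rm slack}^2$, which is (6) in view of (7). Compare [6, Prop. 4.4].

Identity (9) also shows that the first inequality in (10) is an equality exactly when $\mathbf s(\boldsymbol\theta)^{\mathrm T}\mathbf x^\star_\lambda=\mathbf s(\boldsymbol\theta^\star_\lambda)^{\mathrm T}\mathbf x=0$. For example, let $\mathbf A=\mathbf I_2$, $\mathbf y=(2,1)$ and $\lambda=\lambda'=1$, so that $\mathbf x^\star_\lambda=(1,0)$ and $\boldsymbol\theta^\star_\lambda=(1,1)$. For $a,b\ge0$, the feasible pair $\mathbf x=(1,a)$, $\boldsymbol\theta=(1,1-b)$ gives

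$$r_{\rm fne}=\frac{|a-b|}{2},\qquad r_{\rm slack}=\sqrt{ab},\qquad \|\boldsymbol\theta^\star_\lambda-\mathbf q_{\rm fne}\|_2=\frac{a+b}{2}=R.$$

Any prescribed nonnegative values of $r_{\rm fne}$ and $r_{\rm slack}$ are obtained with $a,b=R\pm r_{\rm fne}$. Hence $R$ is the smallest safe radius about $\mathbf q_{\rm fne}$ that depends only on these two numbers.

## 6. CONCLUSIONS

The safeness of the RFNE sphere follows from the optimality conditions of the LASSO by one expansion. The resulting identity proves the theorem of Herzet and Malti with its stated constant. It also gives the optimal way of combining their two radii, and it implies the FNE and GAP bounds from which the theorem was first derived.

## 7. APPENDIX

*Proof of Theorem 1:* Write $\mathbf s=\mathbf s(\boldsymbol\theta)$, $\mathbf s^\star=\mathbf s(\boldsymbol\theta^\star_\lambda)$, $\mathbf u=\boldsymbol\theta^\star_\lambda-\boldsymbol\theta$ and $\mathbf d=\mathbf y/\lambda-\mathbf y'/\lambda'$. By (4), $\boldsymbol\theta^\star_\lambda-\mathbf q_{\rm fne}=\mathbf u-\mathbf d/2$ and $r_{\rm fne}=\|\mathbf d/2\|_2$. Therefore

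$$\begin{aligned}
\|\boldsymbol\theta^\star_\lambda-\mathbf q_{\rm fne}\|_2^2-r_{\rm fne}^2
&=\mathbf u^{\mathrm T}(\mathbf u-\mathbf d)\\
&=\mathbf u^{\mathrm T}\mathbf A\,(\mathbf x/\lambda'-\mathbf x^\star_\lambda/\lambda)&&\text{by (2) and (3)}\\
&=(\mathbf s-\mathbf s^\star)^{\mathrm T}(\mathbf x/\lambda'-\mathbf x^\star_\lambda/\lambda)&&\text{since }\mathbf A^{\mathrm T}\mathbf u=\mathbf s-\mathbf s^\star\\
&=r_{\rm slack}^2-\mathbf s^{\mathrm T}\mathbf x^\star_\lambda/\lambda-\mathbf s^{\star\mathrm T}\mathbf x/\lambda'&&\text{since }\mathbf s^{\star\mathrm T}\mathbf x^\star_\lambda=0.
\end{aligned}$$

This is (9). The vectors $\mathbf s,\mathbf s^\star,\mathbf x,\mathbf x^\star_\lambda$ are nonnegative, so (10) follows. $\square$

Multiplying a difference of slacks by a difference of variables and dropping the cross terms is a classical device for monotone linear complementarity problems; see for instance [9, 10].

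*Proof of (2):* Let $\mathbf x^\star_\lambda$ solve (1) and put $\bar{\boldsymbol\theta}=(\mathbf y-\mathbf A\mathbf x^\star_\lambda)/\lambda$. On the nonnegative orthant the cost equals $\frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\mathbf 1^{\mathrm T}\mathbf x$, whose gradient at $\mathbf x^\star_\lambda$ is $\lambda\mathbf s(\bar{\boldsymbol\theta})$. By minimality, each partial derivative is nonnegative, and it vanishes if the corresponding coordinate is positive. So (2) holds with $\bar{\boldsymbol\theta}$ in place of $\boldsymbol\theta^\star_\lambda$. In particular, $\bar{\boldsymbol\theta}\in\mathcal D$.

It remains to identify $\bar{\boldsymbol\theta}$. The computation above used only the three relations in (2), so it applies to $\bar{\boldsymbol\theta}$. With $\mathbf x=\mathbf 0$ and any $\boldsymbol\theta\in\mathcal D$, it places $\bar{\boldsymbol\theta}$ in the ball with diameter $[\boldsymbol\theta,\mathbf y/\lambda]$. Every point of this ball other than $\boldsymbol\theta$ is strictly closer to $\mathbf y/\lambda$ than $\boldsymbol\theta$ is. Thus $\bar{\boldsymbol\theta}$ is the unique point of $\mathcal D$ nearest to $\mathbf y/\lambda$, that is, $\bar{\boldsymbol\theta}=\boldsymbol\theta^\star_\lambda$. $\square$
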